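\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\Cr}{\mathcal{C}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\op}{\mathrm{op}}

\begin{document}

\title{Spectral Thresholds for Small Communities\\ after Common-Neighbor Pruning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Edges whose endpoints have few common neighbors are often removed before spectral clustering, in order to expose small communities. We determine when this lowers the detection threshold in a stochastic block model with $n$ nodes and average degree $n^a$, $0<a<2/3$. For edge weights given by a general function of the common-neighbor count, we prove a sharp eigenvector phase transition. Let $\theta^2>1$ be the condition under which plain spectral clustering sees a community of size $k\gtrsim\sqrt n$. The best weights replace this condition by $\theta^2\sum_r(\theta^4n/k^2)^r/r!>1$, where the sum is over the integers $r\ge0$ with $r/(2r+1)<a$. The threshold therefore improves only for communities of size $O(\sqrt n)$, and it does so in jumps at the degrees $n^{1/3},n^{2/5},n^{3/7},\dots$. In contrast, modulating the amount of pruning by node rank creates spurious leading eigenvectors that miss the community.
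\end{abstract}

\section{Introduction}\label{sec:intro}

We study a preprocessing step for community detection with imbalanced clusters. Aksoylar, Qian and Saligrama \cite{AQS} proposed running spectral clustering (SC) on \emph{rank modulated degree} (RMD) graphs. For a connectivity network their construction has two ingredients. Edges are ordered by the number of common neighbors of their endpoints. Each node then discards its worst edges, in a proportion set by the rank of the node. Their theorems concern similarity networks. For connectivity networks the evidence is experimental, and includes a large gain on a block model with a community of $25$ nodes out of $500$.

Plain SC on a block model has a sharp threshold \cite{NN}, of the type found by Baik, Ben Arous and P\'ech\'e (BBP) \cite{BBP,BGN}. We ask whether pruning moves this threshold, how far it can move it, and which ingredient is responsible. Pruning removes signal as well as noise. It also makes the surviving edges dependent, so results for matrices with independent entries do not apply.

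\vspace{5pt}\noindent{\bf Our contributions:}\\
We prove a BBP transition, with explicit eigenvalue and eigenvector limits, for graphs reweighted by a function of the common-neighbor count (Theorem~\ref{thm:bbp}). The function may be discontinuous and may depend on $n$. We then find the optimal threshold, both for reweighting and for pure deletion (Theorem~\ref{thm:opt}). For degrees $n^a$ with $a<1/2$, the converse covers every function, even one chosen after seeing the graph. Finally we show that rank modulation is asymptotically harmful (Theorem~\ref{thm:rmd}).

\vspace{5pt}\noindent{\bf Related work:}\\
Sparsifying by neighborhood overlap \cite{SPR} and weighting edges by triangle counts \cite{BGL} are established techniques. Rohe and Qin \cite{RQ} use triangles to recover blocks of bounded size. Paul, Milenkovic and Chen \cite{PMC} prove norm and misclustering bounds for triangle weights, without locating a threshold. A different model, with a planted triangle-dense subgraph, is studied in \cite{PMM}. Optimal weights for \emph{independent} edge labels appear in \cite{HLM}.

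The closest result is due to Feldman, Misiakiewicz and Romanov \cite{FMR}. They prove a BBP transition for odd entrywise functions of a Gaussian sample covariance matrix at sparsity $\sqrt n$, and they optimize the function. Our problem shares that critical size. Here, however, the function of $A^2$ is masked by the sparse adjacency matrix $A$ itself, and the jumps in the threshold have no counterpart in their setting. Ma and Kunisky \cite{MK} lower a BBP threshold using degrees, which carry no signal in the degree-balanced model of \cite{AQS}. When degrees are informative, message passing reaches $\theta^2=1/e$ \cite{HWX}, and low-degree lower bounds match this for $\sqrt n\ll k\ll n$ \cite{SW}. Counts of larger subgraphs give further algorithms for small planted sets \cite{BCCFV,KM}. Our optimality statements concern the preprocessing step, not all efficient algorithms.

Our proof writes a random matrix as a creation operator plus its adjoint. This viewpoint is developed for Gaussian series by Bandeira et al.\ \cite{BKNPW}, who also discuss its precursors. We build the creation operator from conditional expectations over one node at a time, which lets us treat dependent nonlinear entries. The scalar estimates use the Charlier--Parseval method \cite{ZH}.

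Sec.~\ref{sec:model} sets up the problem and Sec.~\ref{sec:alg} gives the algorithm. Sec.~\ref{sec:analysis} states the theorems, Sec.~\ref{sec:num} evaluates them numerically, and Sec.~\ref{sec:conc} concludes. All proofs are in the appendix.

\section{Common-Neighbor Rules on the Block Model}\label{sec:model}

\subsection{The model}
Let $S$ be a set of $k$ of the $n$ nodes. The graph $G$ has adjacency matrix $A$ and independent edges. The edge probability $p_{ij}$ is $p_1$ inside $S$, $p$ inside the complement of $S$, and $q$ between the two. Put
\[ d=np,\qquad \nu=np^2. \]
These are the typical degree and the typical number of common neighbors. We let $n\to\infty$ and assume throughout that, for some constant $K\geq 1$,
\begin{equation}\label{eq:model}
\sqrt n/K\le k\le n/2,\qquad 0\le p_1-p\le K\sqrt d/k,\qquad |q-p|\le K\sqrt d/n .
\end{equation}
This is the scale of the spectral threshold. It includes the planted dense subgraph model $q=p$. It also includes the model with equal expected degrees used in \cite{AQS}, where $(n-2k)(p-q)=(k-1)(p_1-p)$.

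Two bounded parameters govern the results:
\[ \theta=\frac{k(n-k)}{n}\cdot\frac{p_1-2q+p}{\sqrt d},\qquad
\tau=\frac{k(p_1-p)^2}{\sqrt\nu}=\theta^2\frac{\sqrt n}{k}+o(1). \]
The first is the usual signal-to-noise ratio. The second is the excess of common neighbors inside $S$, in units of $\sqrt\nu$. Let $J=\one\one^\top$ and $P=I-J/n$. We measure success by the overlap of an eigenvector with $u=P\one_S/|P\one_S|$, where $|\cdot|$ is the Euclidean norm.

\subsection{Rules}
Write $\Nb(i)$ for the neighborhood of $i$ and $s_{ij}=|\Nb(i)\cap\Nb(j)|$. A \emph{rule} is a function $g=g_n:\{0,1,\dots\}\to\mathbb R$. It produces the weighted graph $M$ and its centered version $B$:
\[ M_{ij}=A_{ij}\,g(s_{ij}),\qquad B=PMP . \]
A \emph{deletion rule} takes values in $\{0,1\}$. For $g\ge0$, normalized (NCut) SC uses the second eigenvector of $\widehat M=\mathsf D^{-1/2}M\mathsf D^{-1/2}$, where $\mathsf D=\mathrm{diag}(M\one)$.

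For any function $f$ put $\bar f(t)=\E f(\Poi(\nu+t\sqrt\nu))$ and $\|f\|_\nu^2=\E f(\Poi(\nu))^2$. The noise level and the effective signal of a rule are
\begin{equation}\label{eq:eff}
\sigma=\sqrt d\,\|g\|_\nu,\qquad \vartheta(g)=\theta\,\frac{\bar g(\tau)}{\|g\|_\nu}.
\end{equation}
A bounded nonzero rule is \emph{admissible} if, for some fixed $\epsilon>0$ and all large $n$,
\begin{equation}\label{eq:adm}
(1+\nu)\|g\|_\infty\le n^{-\epsilon}\sigma .
\end{equation}
Suppose $d=n^{a+o(1)}$ with $0<a<2/3$. Then every deletion rule that keeps a constant fraction of the edges is admissible. For $a\le1/2$ it suffices that the pruned degree $\sigma^2$ is a positive power of $n$.

\section{Our Algorithm}\label{sec:alg}

Eq.~\eqref{eq:eff} suggests weighting edges by the likelihood ratio of the two Poisson laws. We cap this ratio so that rare edges cannot dominate the spectrum:
\begin{equation}\label{eq:gstar}
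\ell(s)=e^{-\tau\sqrt\nu}\Big(1+\frac{\tau}{\sqrt\nu}\Big)^{s},\qquad
g^*=\min\{\ell,T\},\qquad T=\frac{n^{-\epsilon}\sqrt d}{1+\nu},
\end{equation}
with $\epsilon>0$ a small constant.

\begin{center}
\begin{tabular}{l}
\hline
\textbf{Main Algorithm: SC with exponential common-neighbor weights}\\
\hline
1. Compute $s_{ij}$ for each edge $ij$.\\
2. Give the edge $ij$ the weight $g^*(s_{ij})$.\\
3. Return the second eigenvector of $\widehat M$.\\
\hline
\end{tabular}
\end{center}

\noindent{\bf Remarks:}
\begin{enumerate}
\item Step 1 takes time $O(nd^2)$. The weights form a one-parameter family indexed by $\tau$, so they can supply candidates to the PCut selection step of \cite{AQS}. We do not analyze that step.
\item Let $k=o(n)$ and let $v$ be a unit vector with $u^\top v\ge c>0$. The set $\{i:v_i\ge c/(2\sqrt k)\}$ has at most $4k/c^2$ nodes. By Cauchy--Schwarz, at least $(c^2/4-o(1))k$ of them lie in $S$.
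\end{enumerate}

\section{Analysis of Pruning and RMD for Connectivity Networks}\label{sec:analysis}

We write $\mu_j(\cdot)$ for the $j$-th largest eigenvalue. Limits of random quantities are in probability. The first theorem shows that the dependence between edges does not disturb the BBP picture.

\begin{theorem}\label{thm:bbp}
Let $g$ be admissible, with $\vartheta(g)\to\vartheta\ge0$.
\begin{itemize}
\item[(a)] If $\vartheta>1$, then $\mu_1(B)/\sigma\to\vartheta+1/\vartheta$, and the corresponding unit eigenvector satisfies $(u^\top v)^2\to1-\vartheta^{-2}$.
\item[(b)] If $\vartheta\le1$, then $\mu_1(B)/\sigma\to2$, and $\max|u^\top v|\to0$, where the maximum is over all unit eigenvectors of $B$.
\end{itemize}
If $g\ge0$, the same statements hold for $\widehat M$, with $d\,\bar g(0)\,\mu_2(\widehat M)$ in place of $\mu_1(B)$.
\end{theorem}

The case $\vartheta<0$ follows on replacing $g$ by $-g$. The proof has two steps.
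\begin{itemize}
\item[1.] On random vectors of low complexity, the noise in $B/\sigma$ acts as $\Cr+\Cr^*$, where $\Cr$ is almost an isometry. This bounds the norm of the noise by $2+o(1)$.
\item[2.] The range of $\Cr$ is almost orthogonal to $u$. Hence $\Cr$ acts as a shift on $u,\Cr u,\Cr^2u,\dots$, and the spectral measure of $u$ is the semicircle law.
\end{itemize}

Next we optimize the rule. Let $d=n^{a+o(1)}$ and define
\[ r^*=\sup\Big\{r\in\mathbb Z_{\ge0}:\frac r{2r+1}<a\Big\}, \]
so that $r^*=\infty$ for $a\ge1/2$.

\begin{theorem}\label{thm:opt}
Let $0<a<2/3$ and $a\notin\{1/3,2/5,3/7,\dots\}$. Suppose that $\theta$ has a positive limit and that $\tau$ converges. Put
\[ \Lambda=\lim\ \theta^2\sum_{r=0}^{r^*}\frac{\tau^{2r}}{r!}. \]
\begin{itemize}
\item[(a)] Every admissible rule has $\limsup\vartheta(g)^2\le\Lambda$. For small $\epsilon$, the rule $g^*$ is admissible and $\vartheta(g^*)^2\to\Lambda$. In particular, if $\Lambda>1$, the output of the algorithm has squared overlap $1-1/\Lambda+o(1)$ with $u$.
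\item[(b)] If $a<1/2$ and $\Lambda\le1$, then $\sup|u^\top v|\to0$. The supremum is over all rules, admissible or not, and all unit eigenvectors of $B$ with nonzero eigenvalue.
\item[(c)] If $a<1/2$, then (a) and (b) hold within the class of deletion rules, with $\Lambda$ replaced by
\[ \Lambda_{\rm del}=\lim\ \theta^2\max_{0\le r\le r^*}\frac{\tau^{2r}}{r!}, \]
and $g^*$ replaced by $\ind_{\{s\ge r\}}$ for a maximizing $r$.
\end{itemize}
\end{theorem}

The series has a simple reading when $a<1/2$. The edges with exactly $r$ common neighbors form a graph of average degree about $d\nu^r/r!$. This degree diverges exactly when $r\le r^*$. Each such layer contributes $\theta^2\tau^{2r}/r!$ to the squared signal-to-noise ratio. Reweighting adds these contributions, while deletion obtains only the largest.

\vspace{5pt}\noindent{\bf Imbalanced clusters and pruning:}\\
If $k\gg\sqrt n$ or $a<1/3$, then $\Lambda=\lim\theta^2$, and leaving the graph unchanged is optimal. Now let $k\sim\kappa\sqrt n$ and $a>1/3$. Reweighting strictly lowers the threshold for every $\kappa$, and the threshold tends to $0$ as $\kappa\to0$. For $a\ge1/2$ the condition is $\theta^2e^{\theta^4/\kappa^2}>1$. For $1/3<a<1/2$, pure deletion lowers the threshold if and only if $\kappa<1$.

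Theorem~\ref{thm:bbp} also covers the triangle weights $g(s)=s$ of \cite{BGL,PMC} when $1/3<a<2/3$. Indeed, capping them at $(1+\nu)\log^5n$ makes them admissible and, with high probability, changes no edge. Their effective signal is $\theta(\sqrt\nu+\tau)/\sqrt{1+\nu}+o(1)$.

\vspace{5pt}\noindent{\bf Rank modulation:}\\
In the RMD graph with parameter $\lambda$, node $i$ keeps the fraction $\rho_i=\lambda+(1-\lambda)R(i)$ of its edges with the most common neighbors, up to rounding. We regard an edge as removed once either endpoint removes it. The rank $R$ may be any bijection onto $\{1/n,\dots,1\}$ and may depend on $G$. This covers the rank of \cite{AQS} with ties between nodes broken. Ties between edges are broken by one uniformly random ordering of all edges. If $\nu\to\infty$, they may instead be broken arbitrarily.

\begin{theorem}\label{thm:rmd}
Let $d=n^{a+o(1)}$ with $0<a<2/3$, and let $k=o(n)$. Fix $\lambda\in(0,1)$ and $j\ge1$. With probability tending to one, the normalized adjacency matrix of the RMD graph satisfies
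\[ \mu_j\ge\frac{4(1-\lambda)}{(2j-1)^2\pi^2}-o(1). \]
Any corresponding unit eigenvector satisfies $\sum_{i\in S}v_i^2\to0$, and hence $u^\top v\to0$.
\end{theorem}

These eigenvalues are present even when there is no community. The conclusion holds for arbitrarily large fixed $\theta$, where plain SC has overlap close to one. The search in \cite{AQS} includes $\lambda=1$, so it retains plain SC as a candidate.

\section{Numerical Examples}\label{sec:num}

The table lists the value of $\theta^2$ at which $\Lambda=1$. The entries are evaluations of Theorem~\ref{thm:opt}, not simulations.

\begin{center}
\begin{tabular}{|c||c|c|c|c|}
\hline
$k/\sqrt n$ & $a<1/3$ & $1/3<a<2/5$ & $2/5<a<3/7$ & $1/2\le a<2/3$\\
\hline\hline
$1$ & 1 & 0.682 & 0.656 & 0.653\\
$1/2$ & 1 & 0.500 & 0.457 & 0.448\\
$1/4$ & 1 & 0.345 & 0.296 & 0.281\\
\hline
\end{tabular}
\end{center}

The first block model experiment in \cite{AQS} has $n=500$, $k=25$, $p_1=0.2$ and $q=0.03$. This gives $k\approx1.12\sqrt n$, $\nu\approx0.75$, $\tau\approx0.75$ and $\theta^2\approx0.93$, while $\theta^2e^{\tau^2}\approx1.65$. The example thus lies just below the plain threshold, in the window where common neighbors can help. Its success does not conflict with Theorem~\ref{thm:rmd}. The bound on $\mu_2$ there is less than $0.05$, whereas the noise edge $2/\sqrt d$ is still about $0.46$ at this size.

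\section{Conclusion}\label{sec:conc}

Weighting edges by common neighbors lowers the spectral threshold for communities of size proportional to $\sqrt n$, by an amount given by a truncated exponential series. Rank modulation instead introduces large spurious eigenvalues. We have not treated the boundary exponents $a=r/(2r+1)$, exponents $a\ge2/3$, or communities with $k\ll\sqrt n$. For $a\ge1/2$ our converse is limited to admissible rules.

\section{Appendix: Proofs of Theorems}

Unless stated otherwise, $g$ is admissible and scaled so that $\sigma=1$. Thus $\|g\|_\nu=d^{-1/2}$. The letters $C,c$ denote positive constants independent of $n$. Put
\begin{gather*}
\gamma=\|g\|_\infty,\qquad L=\log^5n,\qquad D=(1+\nu)\log^6n,\qquad \eta=(1+\nu)/\sqrt d,\\
\omega=\sqrt n/k,\qquad \omega_i=\omega\,\ind_{\{i\in S\}},\qquad \tau_{ij}=\tau\,\ind_{\{i,j\in S\}},\qquad d_S=kp+\sqrt d .
\end{gather*}
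From \eqref{eq:model} and \eqref{eq:adm} we have
\begin{gather*}
p\le d^{-1/2}\le\gamma,\qquad \eta\le(1+\nu)\gamma\le n^{-\epsilon},\qquad \nu\le n^{1/3},\\
\omega\le K,\qquad \tau\le K^2\omega,\qquad \sqrt d/k=\omega\sqrt p,\qquad p_{ij}\le C(p+\omega_i\sqrt p).
\end{gather*}
For random vectors or scalars write $\langle\Psi,\Phi\rangle=\E\Psi^\top\Phi$, with norm $\|\cdot\|$. Let $\E_i$ integrate out all edges at node $i$, and put $Q_i=I-\E_i$. These are orthogonal projections. The symbol $\negl$ denotes a term of size $O(e^{-c\log^4n})$.

A random variable has \emph{order} at most $m$ if it is a sum of functions that each depend only on the edges inside a set of at most $m$ nodes. Call $f$ \emph{tame} if $|f|\le e^{C\log^3n}$ and there is an $f^\circ$ of order at most $C(1+\nu)L$ with $\|f-f^\circ\|_{L^b}=\negl$ for each fixed $b<\infty$. A vector is tame if its entries are. In every family used below, the constants are uniform.

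Define $H=B-\vartheta(g)uu^\top$. Define the zero-diagonal matrix $W$ and the operator $\Cr$ by
\[ W_{ij}=(A_{ij}-p_{ij})\,g(s_{ij}),\qquad (\Cr\Phi)_i=\sum_jW_{ij}\,\E_i\Phi_j . \]
We first derive the theorems from the lemmas, and then prove the lemmas.

\vspace{5pt}\noindent\textbf{Proof of Theorem \ref{thm:bbp}:}

\emph{Step 1: the norm of $H$.} Apply Lemma~\ref{lem:key}(a,b) with $\Psi=H\Phi$. For tame $\Phi\perp\one$ this gives
\begin{equation}\label{eq:step}
\|H\Phi\|\le(2+o(1))\|\Phi\|+\negl .
\end{equation}
By Lemma~\ref{lem:tame}, the vectors $H^tPe_j$ with $t\le\log^2n$ are uniformly tame. Iterating up to $t=\lfloor\log^2n\rfloor$ yields
\[ \E\|H\|_\op^{2t}\le\sum_j\|H^tPe_j\|^2\le 4n(2+o(1))^{2t}. \]
Markov's inequality gives $\|H\|_\op\le2+o(1)$ with high probability.

\emph{Step 2: the spectral measure of $u$.} Put $\Phi_{-1}=0$, $\Phi_0=u$ and $\Phi_{t+1}=P\Cr\Phi_t$. These vectors are tame for fixed $t$. By Lemma~\ref{lem:key}(b,c),
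\begin{equation}\label{eq:shift}
\|\Phi_t\|\to1,\qquad \|\Phi_{t+1}-\Cr\Phi_t\|\to0,\qquad \|u^\top\Phi_{t+1}\|\to0\qquad(t\ge0).
\end{equation}
Let $\Psi=H\Phi_t-\Phi_{t+1}-\Phi_{t-1}$. It is tame, orthogonal to $\one$, and bounded in norm. Lemma~\ref{lem:key}(a) gives
\[ \langle\Psi,H\Phi_t\rangle=\langle\Psi,\Phi_{t+1}\rangle+\langle\Cr\Psi,\Phi_t\rangle+o(1). \]
The last inner product equals $\langle\Psi,\Phi_{t-1}\rangle+o(1)$. For $t\ge1$ this follows from \eqref{eq:shift} and the polarized form of Lemma~\ref{lem:key}(b). For $t=0$ it follows from Lemma~\ref{lem:key}(c). Hence $\|\Psi\|\to0$.

Let $U_{-1}=0$, $U_0=1$ and $U_{t+1}(x)=xU_t(x)-U_{t-1}(x)$. These are the orthonormal polynomials of the semicircle law. Induction using \eqref{eq:step} gives
\begin{equation}\label{eq:cheb}
\|U_t(H)u-\Phi_t\|\to0 .
\end{equation}
Thus $u^\top U_t(H)u\to0$ for each $t\ge1$, and the spectral measure of $u$ under $H$ tends to the semicircle law. Equivalently, $u^\top(z-H)^{-1}u\to m(z)=(z-\sqrt{z^2-4})/2$ for nonreal $z$.

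\emph{Step 3: the spike.} This step is standard \cite{BGN}. We have
\begin{equation}\label{eq:res}
(z-B)^{-1}u=\frac{(z-H)^{-1}u}{1-\vartheta(g)\,u^\top(z-H)^{-1}u}.
\end{equation}
So the spectral measure of $u$ under $B$ tends to the law with transform $m/(1-\vartheta m)$. This law has density $\sqrt{4-x^2}/(2\pi(1+\vartheta^2-\vartheta x))$ on $[-2,2]$. If $|\vartheta|>1$, it also has an atom of mass $1-\vartheta^{-2}$ at $\vartheta+1/\vartheta$. Otherwise it has no atom.

By Step 1 and interlacing, $\mu_2(B)\le2+o(1)$. For $\vartheta>1$ the atom is therefore carried by the top eigenvector, which proves (a). For $\vartheta\le1$, weak convergence to a law without atoms forces the largest atom to vanish. This is the overlap claim in (b). The support of the limit gives $\mu_1(B)\ge2-o(1)$. Comparison with $H+\vartheta'uu^\top$ as $\vartheta'\downarrow1$ gives the matching upper bound.

\emph{Step 4: normalization.} Let $g\ge0$ and $\bar d=d\,\bar g(0)$. Then $\bar d\ge d\|g\|_\nu^2/\gamma=1/\gamma$. Put $w=M\one$. Lemma~\ref{lem:deg} gives $\mathsf D=\bar d\,(I+o(1))$ and $|Pw|^2/(\one^\top w)\le CL^2(1+\nu)\gamma\to0$. The symmetric matrix $M-ww^\top/(\one^\top w)$ annihilates $\one$, so it equals $B-(Pw)(Pw)^\top/(\one^\top w)$. Therefore
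\[ \bar d\Big(\widehat M-\frac{\mathsf D^{1/2}J\,\mathsf D^{1/2}}{\one^\top w}\Big)=B+o(1) \]
in operator norm. The subtracted matrix is the projection onto the trivial eigenvector of $\widehat M$. Step 3 is unaffected by an error of norm $o(1)$, and the proof is complete.

\vspace{5pt}\noindent\textbf{Proof of Theorem \ref{thm:opt}:}

(a) Let $Z\sim\Poi(\nu)$ and $Z'\sim\Poi((\sqrt\nu+\tau)^2)$. Direct calculation gives $\bar g(\tau)=\E[g(Z)\ell(Z)]$ and
\begin{equation}\label{eq:tilt}
\E\big[\ell(Z)^2\,\ind_{\{Z\in I\}}\big]=e^{\tau^2}\,\Prob(Z'\in I)\quad\text{for every set }I.
\end{equation}
Cauchy--Schwarz yields $\vartheta(g)^2\le\theta^2e^{\tau^2}$, which is the upper bound for $a\ge1/2$.

For $a<1/2$ we have $\nu\to0$, $d\nu^{r^*}\ge n^{c}$ and $d\nu^{r^*+1}\to0$. The values $s>r^*$ contribute at most $\gamma\sqrt d\,(\nu+\tau\sqrt\nu)^{r^*+1}=o(1)$ to $\sqrt d\,|\bar g(\tau)|$. Cauchy--Schwarz on $I=\{0,\dots,r^*\}$ then gives the upper bound.

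For $g^*$ as in \eqref{eq:gstar} we have $\overline{g^*}(\tau)\ge\|g^*\|_\nu^2$. Hence
\[ \vartheta(g^*)^2\ge\theta^2\|g^*\|_\nu^2\ge\theta^2e^{\tau^2}\,\Prob(\ell(Z')\le T). \]
Choose $\epsilon$ small enough that $T\ge n^c$.
\begin{itemize}
\item If $a<1/2$, then for small $\epsilon$ we have $\ell(r)\le C\nu^{-r/2}\le T$ for all $r\le r^*$.
\item If $a\ge1/2$, then $\Prob(\ell(Z')\le T)\to1$. Indeed, for $\nu\ge1$ we have $\log\ell(Z')\le\tau(Z'-\nu)/\sqrt\nu$, and the right side is tight. For $\nu<1$ the variable $Z'$ is tight and $\log(1+\tau/\sqrt\nu)=o(\log n)$.
\end{itemize}
In both cases the lower bound is at least $\Lambda-o(1)$. Also $\|g^*\|_\nu\ge1-o(1)$, so $g^*$ is admissible.

(b) Write $g=g'+g''$, where $g'=g\,\ind_{\{s\le r^*\}}$. Let $B'$ be the centered matrix of $g'$. Let $V_0$ be the set of endpoints of edges with $s_{ij}>r^*$. Then $By'=B'y'$ whenever $y'\perp\one$ and $y'$ vanishes on $V_0$.

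By Lemma~\ref{lem:rare}, $|V_0|\le n/2$ with high probability. Given $y\perp\one$, set its coordinates in $V_0$ to zero and recenter the remaining ones. This produces such a $y'$, with
\begin{equation}\label{eq:trim}
|y-y'|\le3|y_{V_0}|,
\end{equation}
where $y_{V_0}$ is the restriction of $y$ to $V_0$. If $g'=0$, take $y=u$. Then $u$ is within $o(1)$ of the kernel of $B$ by Lemma~\ref{lem:rare}, and the claim follows.

Otherwise rescale $g$ so that $g'=\sum_{r\le r^*}\alpha_rh_r$ with $|\alpha|=1$, where $h_r=\ind_{\{s=r\}}/\sqrt{d\,\Prob(Z=r)}$. For fixed $\alpha$ this rule is admissible with $\sigma=1$, and $|\vartheta(g')|\le1+o(1)$ by (a). Fix a nonreal $z$ and put $y=(z-B')^{-1}u$. Approximate $1/(z-x)$ by polynomials on $[-3,3]$. Then Step 1, \eqref{eq:cheb}, \eqref{eq:res} and Lemma~\ref{lem:rare} give
\[ |y_{V_0}|\to0,\qquad u^\top y-\frac{m(z)}{1-\vartheta(g')m(z)}\to0 . \]
The centered matrices of the $h_r$ have bounded norm with high probability. Both expressions are therefore Lipschitz in $\alpha$, and a finite net makes the convergence uniform in $\alpha$.

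By \eqref{eq:trim}, $(z-B)y'=(z-B')y'=u+o(1)$. Since $\|(z-B)^{-1}\|_\op\le1/|\mathrm{Im}\,z|$, we get $(z-B)^{-1}u=y+o(1)$, uniformly in $\alpha$ and $g''$.

Every subsequence has a further subsequence on which these uniform limits hold almost surely for a countable dense set of $z$. On that event, for any choice of rules, each limit point of the spectral measures of $u$ is one of the laws in Step 3 with $|\vartheta|\le1$. None of these has an atom, which proves (b).

(c) Suppose a deletion rule first takes the value $1$ at $r\le r^*$. Since $\nu\to0$,
\[ \|g\|_\nu^2\sim\frac{\nu^r}{r!},\qquad \bar g(\tau)\sim\frac{(\nu+\tau\sqrt\nu)^r}{r!}. \]
Thus the rule is admissible and $\vartheta(g)^2=\theta^2\tau^{2r}/r!+o(1)$. A deletion rule that vanishes on $\{0,\dots,r^*\}$ is not admissible. The proof of (b) used $\Lambda\le1$ only to get $|\vartheta(g')|\le1+o(1)$. For deletion rules this follows from $\Lambda_{\rm del}\le1$.

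\vspace{5pt}\noindent\textbf{Proof of Theorem \ref{thm:rmd}:}

For fixed $x\in(0,1]$, let $g_x$ be the nondecreasing $[0,1]$-valued rule with $\bar g_x(0)=x$ that is fractional at no more than one point. Here we do not rescale. The rule is admissible because $\sigma^2\ge x^2d$. By Step 1 and Lemma~\ref{lem:deg}, its matrix has all row sums $(x+o(1))d$ and equals $xpJ+o(d)$ in operator norm.

Realize the random ordering by independent uniform marks $\xi_{ij}$, with smaller marks preferred. Let $F_x$ consist of the edges with $\xi_{ij}\le g_x(s_{ij})$. This is an initial segment of the order in which edges are kept. Given $G$, its edges are independent, so the scalar and matrix Bernstein inequalities \cite{Tropp} give the same two estimates for $F_x$. If $\nu\to\infty$, take instead the edges with $g_x(s_{ij})=1$. They form an initial segment for any tie-breaking, and the estimates hold because the atoms of $\Poi(\nu)$ tend to zero.

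Fix an integer $b$ and put $x_i=\lfloor b\rho_i\rfloor/b$. Set $F_x=\emptyset$ for $x\le0$ and $F_x=G$ for $x\ge1$. Node $i$ keeps $(\rho_i+o(1))d$ edges. So it keeps all its edges in $F_{x_i-1/b}$, and none outside $F_{x_i+2/b}$. The RMD adjacency matrix $M^\lambda$ thus lies entrywise between the matrices
\[ M^-_{il}=(F_{\min(x_i,x_l)-1/b})_{il},\qquad M^+_{il}=(F_{\min(x_i,x_l)+2/b})_{il}. \]
Each of $M^\pm$ consists of at most $(b+1)^2$ submatrices of the $F_x$. Each is therefore within $2d/b+o(d)$ of the matrix $(p\min(\rho_i,\rho_l))$ in norm. Also $\|M^\lambda-M^-\|_\op\le\|M^+-M^-\|_\op$, by entrywise domination of nonnegative matrices. Letting $b\to\infty$,
\[ M^\lambda=p\lambda J+p(1-\lambda)\big(\min(R(i),R(l))\big)_{i,l}+o(d). \]
The same sandwich puts all degrees between $(\lambda-o(1))d$ and $(1+o(1))d$.

The kernel $\min(x,y)$ on $[0,1]$ has eigenvalues $4/((2j-1)^2\pi^2)$, and $J\succeq0$. The min-max principle now gives the bound on $\mu_j$. The rows of $A$ indexed by $S$ form a matrix of norm at most $p\sqrt{kn}+\|A-pJ\|_\op=o(d)$. By entrywise domination, the same rows of the normalized RMD matrix have norm $o(1)$. Hence $\mu_j|v_S|\to0$. Since $u=\one_S/\sqrt k+o(1)$, the proof is complete.

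\begin{lemma}\label{lem:tame}
Tameness is preserved by $\E_i$, by products of two factors, and by linear combinations with total absolute coefficient at most $e^{C\log^3n}$. The entries of $W$, and of $H^tP$ for $t\le\log^2n$, are tame. For tame $f$, and tame $Y_1,\dots,Y_n$ with $\E_jY_j=0$,
\begin{equation}\label{eq:tame}
\sum_i\|Q_if\|^2\le D\|f\|^2+\negl,\qquad \Big\|\sum_jY_j\Big\|^2\le D\sum_j\|Y_j\|^2+\negl .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Orders add under products and do not increase under $\E_i$ or sums. The closure properties then follow from H\"older's inequality.

Let $U$ be a set of at most $2\log^2n$ nodes, and let $f$ be a function of $(A_{ij},s_{ij})_{i\neq j\in U}$ with $|f|\le1$. For $l\notin U$, let $O_l$ be the operator that sets all edges between $l$ and $U$ to zero. Then $f=\sum_{I\subseteq U^c}f_I$, where
\[ f_I=\prod_{l\in I}(1-O_l)\prod_{l\notin I\cup U}O_l\,f . \]
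The term $f_I$ depends only on edges inside $U\cup I$, and $|f_I|\le2^{|I|}$. It vanishes unless every node of $I$ has at least two neighbors in $U$. The number $N$ of such nodes outside $U$ is a sum of independent indicators, with $\E N\le C(1+\nu)\log^4n$.

Let $f^\circ$ be the sum over $|I|\le D_0=(1+\nu)L$. Then $|f-f^\circ|\le3^N\ind_{\{N>D_0\}}$. For fixed $b$ and large $n$,
\[ \E|f-f^\circ|^b\le e^{-D_0}\,\E(3^be)^N\le\exp(-D_0+3^be\,\E N)\le e^{-D_0/2}. \]
So $f$ is tame. This covers $W_{ij}$ and all products of at most $\log^2n$ entries of $M$. The entries of $H^tP$ are combinations of such products with total coefficient $n^{O(t)}$.

Consider the orthogonal basis $\chi_F=\prod_{e\in F}(A_e-p_e)$. The projection $Q_i$ keeps $\chi_F$ if the edge set $F$ touches $i$, and annihilates it otherwise. This proves the first inequality for $f^\circ$, and hence for $f$. For $Y=\sum_jY_j$ we have $\|Y\|^2=\sum_j\langle Q_jY,Y_j\rangle$. Cauchy--Schwarz and the first inequality give the second.
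\end{IEEEproof}

Write $\Delta f(s)=f(s+1)-f(s)$, $c_1(s)=(s-\nu)/\sqrt\nu$ and $f_{[1]}=\E(fc_1)(\Poi(\nu))$. The constants in the next lemma do not depend on $\nu$.

\begin{lemma}\label{lem:poi}
Let $Z$ be a finite sum of independent Bernoulli variables with means $x_l$. Suppose that $0\le t\le K^3$, $\delta\le1/4$, and
\[ \Big|\sum_lx_l-\nu-t\sqrt\nu\Big|\le\delta\sqrt\nu,\qquad \sum_lx_l^2\le\delta^2\nu . \]
For every $f$ with $\|f\|_\nu<\infty$, we have $|\bar f(t)-\bar f(0)|\le Ct\|f\|_\nu$ and
\begin{align}
|\E f(Z)-\bar f(0)|+|\sqrt\nu\,\E\Delta f(Z)-f_{[1]}|&\le C(\delta+t)\|f\|_\nu,\label{eq:P1}\\
|\E f(Z)-\bar f(t)|&\le C\delta\big(|f_{[1]}|+(\delta+t)\|f\|_\nu\big),\label{eq:P2}\\
(\E\Delta^rf(Z))^2&\le C\,2^rr!\,\nu^{-r}\|f\|_\nu^2\qquad(r\ge0).\label{eq:P3}
\end{align}
\end{lemma}

\begin{IEEEproof}
The orthonormal Charlier polynomials $c_r$ of $\Poi(\nu)$ satisfy
\[ \sum_r\frac{\zeta^rc_r(s)}{\sqrt{r!}}=e^{-\sqrt\nu\zeta}(1+\zeta/\sqrt\nu)^s . \]
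Expand $f=\sum_rf_{[r]}c_r$. For an entire function $F=\sum_rF_r\zeta^r$, put $(f,F)=\sum_r\sqrt{r!}\,f_{[r]}F_r$. Then
\begin{equation}\label{eq:barg}
|(f,F)|^2\le\|f\|_\nu^2\sum_rr!\,|F_r|^2=\frac{\|f\|_\nu^2}{\pi}\int_{\mathbb C}|F(\zeta)|^2e^{-|\zeta|^2}\,\mathrm d^2\zeta .
\end{equation}
The generating function gives $\bar f(t)=(f,e^{t\zeta})$ and $\nu^{r/2}\,\E\Delta^rf(Z)=(f,\zeta^rF)$, where
\[ F(\zeta)=e^{-\sqrt\nu\zeta}\prod_l(1+x_l\zeta/\sqrt\nu). \]
Since $|(1+z)e^{-z}|\le e^{|z|^2/2}$, we have $|e^{-t\zeta}F(\zeta)|\le\exp(\delta|\zeta|+\delta^2|\zeta|^2/2)$. Using this bound directly for $|\zeta|\ge1/\delta$, and the Schwarz lemma for $|\zeta|\le1/\delta$, we obtain
\[ F(\zeta)=e^{t\zeta}\Big(1+b\zeta+O\big(\delta^2|\zeta|^2e^{\delta^2|\zeta|^2}\big)\Big),\qquad b=\frac{\sum_lx_l-\nu}{\sqrt\nu}-t,\quad |b|\le\delta . \]
Insert this and $|e^{t\zeta}-1|\le t|\zeta|e^{t|\zeta|}$ into \eqref{eq:barg}. This proves all claims except \eqref{eq:P3}. For that one, use $|F(\zeta)|^2\le Ce^{|\zeta|^2/2}$.
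\end{IEEEproof}

Let $\mathcal G$ be the event that, for all $j\ne l$,
\begin{equation}\label{eq:good}
\big||\Nb(j)|-d\big|\le L\sqrt d,\quad
\big||\Nb(j)\cap S|-\E|\Nb(j)\cap S|\big|\le L\sqrt{d_S},\quad
s_{jl}\le L(1+\nu),\quad \|A-pJ\|_\op\le L\sqrt d .
\end{equation}
We have $\|\E A-pJ\|_\op\le C\sqrt d$, so the scalar and matrix Bernstein inequalities give $\Prob(\mathcal G^c)=\negl$. Let $\mathcal G_i\supseteq\mathcal G$ be the event that $G-i$ extends to a graph in $\mathcal G$. It does not depend on the edges at $i$. The complements of these events contribute $\negl$ to all expectations below.

Call $i$ \emph{regular} if $\omega_i\le n^{-\epsilon/2}\sqrt p$. For such a node, $p_{ij}=(1+o(1))p$ and $\tau_{ij}=o(1)$. Irregular nodes lie in $S$, and they exist only if $k/n\le n^{\epsilon/2}d^{-1/2}\le n^{\epsilon/2}\gamma$.

\begin{lemma}\label{lem:row}
Condition on $G-i$ in $\mathcal G_i$, and put $\delta_i=Ld^{-1/4}(\sqrt\eta+\omega_i)$. For $j\ne i$, Lemma~\ref{lem:poi} applies to $s_{ij}=\sum_{l\in\Nb(j)\setminus\{i\}}A_{il}$ with $t=\tau_{ij}$ and $\delta=C\delta_i$. This remains true after dropping one summand, or up to $2L(1+\nu)$ summands if $i$ is regular. Moreover
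\begin{equation}\label{eq:second}
\E_is_{ij}\le C(\nu+\omega_i\sqrt\nu),\qquad \E_i\,g(s_{ij})^2=\frac{1+o(1)}d+O\Big(\frac{\omega_i\gamma}{\sqrt d}\Big).
\end{equation}
If $i$ is regular, then uniformly in $i$ and $v\perp\one$,
\begin{equation}\label{eq:cov}
\E_i\Big(\sum_jv_jW_{ij}\Big)^2=\frac1n\big(|v|^2-v_i^2+o(|v|^2)\big).
\end{equation}
\end{lemma}

\begin{IEEEproof}
We have $p_{il}=p(1+O(d^{-1/2}))+(p_1-p)\ind_{\{i,l\in S\}}$. By \eqref{eq:good}, $|\Nb(j)\cap S|$ is at most $Cd_S$, and it equals $k(p_1-p)\ind_{\{j\in S\}}+O(L(kp+d^{1/4}))$. The first fact gives the first bound in \eqref{eq:second}. Together they give
\[ \frac{\E_is_{ij}-\nu}{\sqrt\nu}=\tau_{ij}+O\big(L\sqrt p+L\omega_id^{-1/4}\big),\qquad
\frac1\nu\sum_{l\in\Nb(j)\setminus\{i\}}p_{il}^2\le C\Big(p+\frac1k+\frac{\omega_i^2}{\sqrt d}\Big). \]
These are the required bounds, because $\eta/\sqrt d=p+1/d\ge n^{-1/2}\ge1/(Kk)$. Dropping one summand changes the first expression by $O(d^{-1/2})$. For regular $i$, dropping $2L(1+\nu)$ summands changes it by $O(L(1+\nu)/\sqrt n)$. Both changes are $O(\delta_i)$.

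Next apply \eqref{eq:P1} to $g^2$, for which $\|g^2\|_\nu\le\gamma/\sqrt d$. Since $L\gamma\sqrt{1+\nu}\to0$, this gives the second part of \eqref{eq:second}.

Let $i$ be regular. Then $\omega_i\gamma\sqrt d\le\gamma\sqrt\nu\to0$, so $\E_iW_{ij}^2=(1+o(1))/n$. Put $\pi_l=p_{il}(1-p_{il})$ and $\pi_I=\prod_{l\in I}\pi_l$. Use the orthonormal product basis of the variables $(A_{il})_l$. The coefficient of $f(s_{ij})$ at a set $I$ is zero unless $I\subseteq\Nb(j)$, and then it is
\begin{equation}\label{eq:fourier}
\sqrt{\pi_I}\ \E_i\Delta^{|I|}f(s_{ij}^{-I}),
\end{equation}
where $s_{ij}^{-I}$ omits the summands in $I$. For $j\ne l$, Parseval's identity gives
\[ \E_iW_{ij}W_{il}=A_{jl}\,\pi_j\pi_l\sum_{I\subseteq\Nb(j)\cap\Nb(l)\setminus\{i\}}\pi_I\ \E_i\Delta^{|I|+1}g\big(s_{ij}^{-(I\cup\{l\})}\big)\ \E_i\Delta^{|I|+1}g\big(s_{il}^{-(I\cup\{j\})}\big). \]
By \eqref{eq:P1}, the term $I=\emptyset$ equals $(g_{[1]}^2+o(1/d))/\nu$. By \eqref{eq:P3}, the remaining terms total at most
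\[ \frac C{d\nu}\sum_{r\ge1}(r+1)\Big(\frac{4pL(1+\nu)}\nu\Big)^r=o\Big(\frac1{d\nu}\Big). \]
Hence $\E_iW_{ij}W_{il}=n^{-1}A_{jl}(g_{[1]}^2+o(1/d))$. The error terms have absolute row sums $o(1/n)$. For the main term, let $v'$ be $v$ with coordinate $i$ set to zero. Then $|v'^\top Av'|\le pv_i^2+L\sqrt d\,|v|^2$, while $g_{[1]}^2\le1/d$. This proves \eqref{eq:cov}.
\end{IEEEproof}

\begin{lemma}\label{lem:key}
Let $\Phi,\Psi$ be tame random vectors with values in $\one^\perp$. Up to terms $\negl$:
\begin{itemize}
\item[(a)] $\langle\Psi,H\Phi\rangle=\langle\Psi,\Cr\Phi\rangle+\langle\Cr\Psi,\Phi\rangle+o(1)\|\Psi\|\|\Phi\|$.
\item[(b)] $\|\Cr\Phi\|^2=(1+o(1))\|\Phi\|^2$, and the irregular coordinates contribute $o(1)\|\Phi\|^2$.
\item[(c)] $\|w^\top\Cr\Phi\|=o(1)\|\Phi\|$ for $w=u$ and for $w=\one/\sqrt n$.
\end{itemize}
The $o(1)$ terms are uniform in $\Phi$ and $\Psi$.
\end{lemma}

\begin{IEEEproof}
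(b) By \eqref{eq:second}, on $\mathcal G_i$ we have
\[ \E_iW_{ij}^2\le\beta_i:=C(p+\omega_i\sqrt p)\Big(\frac1d+\frac{\omega_i\gamma}{\sqrt d}\Big),\qquad \sum_{i\in S}\beta_i\le C\Big(\frac kn+\gamma\Big). \]
Neither $s_{ij}$ nor $\E_i\Phi_j$ depends on $A_{ij}$. So $W_{ij}\E_i\Phi_j$ is annihilated by both $\E_i$ and $\E_j$. The second inequality in \eqref{eq:tame} gives $\|(\Cr\Phi)_i\|^2\le D\beta_i\|\Phi\|^2$. The irregular coordinates thus contribute at most $CDn^{\epsilon/2}\gamma\|\Phi\|^2=o(1)\|\Phi\|^2$.

For each of the $n-o(n)$ regular nodes, apply \eqref{eq:cov} with $v=\E_i\Phi$. Sum the results, using $\|\E_i\Phi\|^2=\|\Phi\|^2-\|Q_i\Phi\|^2$, $\sum_i\|Q_i\Phi\|^2\le D\|\Phi\|^2$ and $\sum_i\|\E_i\Phi_i\|^2\le\|\Phi\|^2$. This proves (b).

(c) We have $\E_i(\Cr\Phi)_i=0$ and $\max_iw_i^2\le1/k$. So \eqref{eq:tame} gives $\|w^\top\Cr\Phi\|^2\le(D/k)\|\Cr\Phi\|^2$, and $D/k\to0$.

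(a) Write $M=W+X+Y+\overline M$, where all diagonals are zero and
\[ \overline M_{ij}=p_{ij}\,\bar g(\tau_{ij}),\qquad Y_{ij}=p\,g_{[1]}\big(c_1(s_{ij})-\tau_{ij}\big),\qquad X_{ij}=p_{ij}\big(g(s_{ij})-\bar g(\tau_{ij})\big)-Y_{ij}. \]

\emph{The term $\overline M$.} Up to a diagonal of norm $o(1)$, this matrix is constant on blocks. So $P\overline MP$ is within $o(1)$ of $uu^\top$ times
\[ \frac{k(n-k)}n\big(p_1\bar g(\tau)-(2q-p)\bar g(0)\big)=\vartheta(g)+O\Big(\frac{kp\tau}{\sqrt d}\Big)=\vartheta(g)+O(\sqrt p). \]

\emph{The term $Y$.} Off the diagonal, $Y$ equals $n^{-1/2}g_{[1]}(A^2-\nu J-\tau\sqrt\nu\,\one_S\one_S^\top)$. On $\mathcal G$ we have $\|PA^2P\|_\op\le L^2d$, and the diagonal of the bracket is $O(d)$. Also $k\tau\sqrt\nu\le K^2d$. Thus $\|PYP\|_\op\le CL^2\sqrt p\to0$.

\emph{The term $W$.} Use the identity
\[ \Psi_i\Phi_j=\Psi_i(\E_i\Phi_j)+(\E_j\Psi_i)\Phi_j-(\E_j\Psi_i)(\E_i\Phi_j)+(Q_j\Psi_i)(Q_i\Phi_j). \]
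Multiply by $W_{ij}$, take expectations, and sum over $i,j$. The first two terms give $\langle\Psi,\Cr\Phi\rangle+\langle\Cr\Psi,\Phi\rangle$. The third gives zero, since $A_{ij}-p_{ij}$ is independent of all its other factors. By Cauchy--Schwarz and \eqref{eq:tame}, the fourth is at most $\gamma D\|\Psi\|\|\Phi\|$ in absolute value, and $\gamma D\to0$.

\emph{The term $X$.} We will find deterministic $b_i,b_i'$ such that, on $\mathcal G_i$ and for all $j$ and $v$,
\begin{equation}\label{eq:bb}
\E_i\Big(\sum_jv_jX_{ij}\Big)^2\le b_i|v|^2,\qquad \E_iX_{ij}^2\le b_i',\qquad \sum_ib_i\to0,\qquad \sum_ib_i'\le C\gamma .
\end{equation}
On $\mathcal G$ we also have $|X_{ij}|\le C\gamma$. Now expand
\[ \Psi_i\Phi_j=\Psi_i(\E_i\Phi_j)+(\E_j\Psi_i)(Q_i\Phi_j)+(Q_j\Psi_i)(Q_i\Phi_j). \]
For the first term use $\|\sum_jX_{ij}\E_i\Phi_j\|^2\le b_i\|\Phi\|^2$. For the second use $\|X_{ij}\E_j\Psi_i\|^2\le b_j'\|\Psi_i\|^2$. Cauchy--Schwarz and \eqref{eq:tame} then give
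\[ |\langle\Psi,X\Phi\rangle|\le\Big(\Big(\sum_ib_i\Big)^{1/2}+\Big(D\sum_ib_i'\Big)^{1/2}+CD\gamma\Big)\|\Psi\|\|\Phi\|=o(1)\|\Psi\|\|\Phi\| . \]

It remains to prove \eqref{eq:bb}. By Lemma~\ref{lem:row}, $\E_i(c_1(s_{ij})-\tau_{ij})^2\le C(1+\omega_i/\sqrt\nu)$. Together with \eqref{eq:second}, this allows the choice
\[ b_i'=C(p+\omega_i\sqrt p)\beta_i+\frac{Cp^2\omega_i}{d\sqrt\nu},\qquad \sum_ib_i'\le C(p+\gamma)\le C\gamma . \]

To find $b_i$, write $X_{ij}=f(s_{ij})-\bar f(\tau_{ij})$ with $f=p_{ij}g-p\,g_{[1]}c_1$. This function has $f_{[1]}=(p_{ij}-p)g_{[1]}$ and $\|f\|_\nu\le Cp_{ij}/\sqrt d$. Put $a_{ij}=p\delta_i+(\sqrt d/k)\ind_{\{i,j\in S\}}$, so that $|p_{ij}-p|+p_{ij}(\delta_i+\tau_{ij})\le Ca_{ij}$. By \eqref{eq:P2} and \eqref{eq:P1},
\[ |\E_iX_{ij}|\le\frac{C\delta_ia_{ij}}{\sqrt d},\qquad \big|\E_i\Delta f(s_{ij}^{-\{l\}})\big|\le\frac{Ca_{ij}}{\sqrt{d\nu}} . \]
Expand $\sum_jv_jX_{ij}$ using \eqref{eq:fourier}. We bound the sum of the squared coefficients separately for three sizes of $I$.

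\emph{Size $0$.} By Cauchy--Schwarz, the contribution to $b_i$ is at most $C\sum_j\delta_i^2a_{ij}^2/d$. Its sum over $i$ is at most
\[ Cp\sum_i\delta_i^4+C\max_i\delta_i^2\le CL^4\big(\eta^2+n^{-1/2}+d^{-1/2}\big)\to0 . \]

\emph{Size $1$.} The squared coefficients total at most
\[ \frac C{d\nu}\sum_lp_{il}\Big(\sum_{j\in\Nb(l)\setminus\{i\}}|v_j|a_{ij}\Big)^2
\le\frac C{d\nu}\Big(p^2\delta_i^2d+\ind_{\{i\in S\}}\frac{d\,d_S}{k^2}\Big)\sum_{j\neq i}v_j^2\,\E_is_{ij}. \]
By \eqref{eq:second}, the contribution to $\sum_ib_i$ is at most
\[ C\sum_ip^2\delta_i^2\Big(1+\frac{\omega_i}{\sqrt\nu}\Big)+C\,\frac{d_S}k\Big(1+\frac\omega{\sqrt\nu}\Big)\le CL^2\eta+C\big(\sqrt p+d^{-1/2}\big)\to0 . \]
Here we used $\delta_i^2\le CL^2/\sqrt d$ and $d_S/k\le C\sqrt p$.

\emph{Size at least $2$.} By \eqref{eq:good}, at most $L(1+\nu)$ nodes $j$ satisfy $I\subseteq\Nb(j)$. Cauchy--Schwarz and Parseval bound the total by $L(1+\nu)\sum_jv_j^2\,\E_iX_{ij}^2$. The contribution to $\sum_ib_i$ is at most $CL(1+\nu)\gamma\to0$.
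\end{IEEEproof}

\begin{lemma}\label{lem:deg}
With probability tending to one, $\max_i|(M\one)_i-d\,\bar g(0)|\le CL\sqrt{1+\nu}$.
\end{lemma}

\begin{IEEEproof}
Condition on a neighborhood $\Nb(i)$ that satisfies the first two bounds in \eqref{eq:good}. The first assertion of Lemma~\ref{lem:row} used only these bounds, so it applies with $i$ and $j$ exchanged. We have
\[ \sum_{j\in\Nb(i)}(\delta_j+\tau_{ij})\le CL\sqrt{d(1+\nu)}+C\omega d_S\le CL\sqrt{d(1+\nu)} . \]
Apply \eqref{eq:P1} to $g$ and to $g^2$. The conditional mean of $\sum_{j\in\Nb(i)}g(s_{ij})$ is $d\,\bar g(0)+O(L\sqrt{1+\nu})$. The second moments of the summands add up to $O(1)$.

Let $Y_j$ be the centered summands, so that $|Y_j|\le2\gamma$. They are functions of the independent edges inside $\Nb(i)$, and each edge affects two of them. Finner's inequality \cite{Finner} states that $\E\prod_jf_j\le\prod_j(\E f_j^2)^{1/2}$ for nonnegative functions of independent variables, when each variable enters at most two functions. Hence
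\[ \E e^{\pm\sum_jY_j}\le\prod_j(\E e^{\pm2Y_j})^{1/2}\le\exp\Big(C\sum_j\E Y_j^2\Big)\le C . \]
Thus $\Prob(|\sum_jY_j|>L)\le Ce^{-L}$, and a union bound over $i$ finishes the proof.
\end{IEEEproof}

\begin{lemma}\label{lem:rare}
Let $r\ge1$ be fixed with $d\nu^r\to0$, and let $V_0$ be the set of endpoints of edges with $s_{ij}\ge r$. Then $\E|V_0|=o(n)$. For each fixed $t\ge0$, the vector $\Phi_t$ in \eqref{eq:shift} satisfies $\|(\Phi_t)_{V_0}\|\to0$.
\end{lemma}

\begin{IEEEproof}
Here $\nu\to0$. We have $\E s_{ij}\le C(\nu+\tau_{ij}\sqrt\nu)$ and $\omega d_S\le C\sqrt d$. Therefore
\[ \Prob(i\in V_0)\le\sum_jp_{ij}(\E s_{ij})^r\le Cd\nu^r+C\omega d_S\,\nu^{r/2}\le C\sqrt{d\nu^r}\to0 . \]
This proves the first claim and the case $t=0$.

For $t\ge1$, by \eqref{eq:shift} and Lemma~\ref{lem:key}(b), only the regular coordinates of $\Cr\Phi_{t-1}$ matter. Fix a regular $i$ and condition on $G-i$ in $\mathcal G_i$. Put $v=\E_i\Phi_{t-1}$ and $Y=\sum_jv_jW_{ij}$. If $i\in V_0$, then $i$ is adjacent to all nodes of some star $F\subseteq G-i$ with $r$ leaves. Let $Y_F$ be $Y$ with these $r+1$ edges forced to be present. Then
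\[ \E_i\big[\ind_{\{i\in V_0\}}Y^2\big]\le(2p)^{r+1}\sum_F\E_iY_F^2 . \]
Forcing the edges changes only the summands indexed by $F$ or by its neighborhood $\Nb(F)$ in $G-i$, which has $O(d)$ nodes. Thus
\[ |Y_F-Y|\le2\gamma\sum_{j\in F}|v_j|+2\gamma\sum_{j\in\Nb(F)}|v_j|(A_{ij}+p_{ij}). \]
Together with \eqref{eq:cov} and $pd=\nu\le1$, this gives
\[ \E_iY_F^2\le C\Big(\frac{|v|^2}n+\sum_{j\in F}v_j^2+p\sum_{j\in\Nb(F)}v_j^2\Big). \]
There are $O(nd^r)$ stars. Each node belongs to $O(d^r)$ of them and is adjacent to $O(d^{r+1})$ of them. It follows that $\E_i[\ind_{\{i\in V_0\}}Y^2]\le Cp\nu^r|v|^2$. Taking expectations and summing over $i$ gives $Cd\nu^r\|\Phi_{t-1}\|^2+\negl\to0$.
\end{IEEEproof}

\end{document}
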